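\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Example,sibling=theorem,style=definition]{example}
\declaretheorem[name=Remark,sibling=theorem,style=definition]{remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\V}{\mathcal V_{\bm d,\bm r}}

\title{On the Dimension Formula for\\ Deep Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Kileel, Trager and Bruna for \emph{the dimension of a polynomial neural network} with high activation degrees. The proof treats the weights as indeterminates and rests on one observation: a nonzero combination of $n$ polynomials that do not involve the incoming weights of a neuron cannot be divisible by the $n$-th power of that neuron, since it would have $n+1$ linearly independent derivatives. The formula follows, unconditionally, as soon as \emph{each activation degree is at least the number of weights}. We need no theorem on sums of powers and no theorem on tensor decompositions. The same argument applies to sparse networks with biases and weighted skip connections.
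\end{abstract}

\section{Introduction}

The functions computed by a neural network with power activations sweep out an algebraic variety. Kileel, Trager and Bruna~\cite{KTB} proposed its \emph{dimension} as a measure of expressive power. Each hidden neuron can be rescaled without changing the output, so the dimension is at most the number of weights minus the number of hidden neurons. The main theorem of~\cite{KTB}, Theorem~14 there, says that this bound is attained in high activation degree, provided no layer before the output has width one. When all layers have the same degree, the original proof was conditional on a conjecture. Several unconditional proofs are now known.

The difficulty is to exclude cancellation between different neurons. Earlier proofs do so by establishing an independence property for all the neurons of a layer at once. In this paper, we look at \emph{one neuron at a time}. Write an output as $g+wp^r$, where $p$ is a neuron of the last hidden layer. Every first-order variation of $wp^r$ is divisible by $p^{r-1}$. Every first-order variation of $g$ lies in the span of the partial derivatives of $g$ with respect to the weights. That span has dimension bounded independently of $r$, and it is closed under differentiation by an incoming weight of $p$, because $g$ does not contain that weight. But differentiating a nonzero multiple of $p^{r-1}$ repeatedly produces $r$ independent polynomials. So for large $r$ the two variations cannot cancel. Repeating this from the outputs down to the inputs proves the formula.

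\subsection{Related work}

The proof in~\cite{KTB} determines the generic fiber of the network map. It assumes that high powers of pairwise non-proportional forms are linearly independent, with a threshold that does not depend on the degree of the forms. Finkel, Rodriguez, Wu and Yahl~\cite{FRWY} deduced this conjecture from a theorem of Newman and Slater~\cite{NS}, which is proved by estimating degrees of Wronskians. Cr\u{a}ciun~\cite{Craciun} gave another proof, based on Mason's theorem. Usevich, Borsoi, D\'erand and Clausel~\cite{UBDC} reduced deep networks to shallow ones and applied Kruskal-type uniqueness theorems. They obtained the threshold $r_i\ge 2d_i-1$ for a layer of width $d_i$.

Closest to our work are two papers that compute the kernel of the Jacobian. Massarenti and Mella~\cite{MM} have the most elementary earlier proof that we know, also with threshold $2d_i-1$. They show that certain recursively defined sums of spaces of forms are direct, by specializing the neurons to binomials, sorting exponents into residue classes, and reducing to independence statements for binary forms. Kohn, Marchetti, Shabir, Shahverdi and Wang~\cite{KMSSW} find all critical points of the network map in high degree, using a generalized Mason theorem and estimates on common factors of neurons. We share with both papers the plan of showing that the kernel consists of rescalings. Our contribution is to replace their independence lemmas by a count of derivatives. All that this count needs to know about the inputs of a neuron is that two of them are not proportional.

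The count has classical relatives. Haj\'os's lemma~\cite{Hajos} and the Wronskian estimates of~\cite{VP} bound the multiplicity of a zero of a combination of few functions. They differentiate in the variable, whereas we differentiate in a weight. Moving one summand while the others stay fixed is also an old technique for secant varieties; see~\cite{Adlandsvik,BC}.

\paragraph{Main contributions.}
\begin{itemize}
\item We prove the dimension theorem of~\cite{KTB}, unconditionally and for equal or unequal activation degrees (Theorem~\ref{thm:main}). Beyond the Jacobian criterion, the tools are the product rule and unique factorization.
\item We give two supplements, which the main proof does not use. One recovers the known threshold $2d_i-1$ (Proposition~\ref{prop:linear}). The other extends the formula to networks on directed acyclic graphs (Theorem~\ref{thm:graph}).
\end{itemize}
Complete proofs are in Appendix~\ref{app:proofs}.

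\paragraph{Notation.}
The weights $\theta$ are independent indeterminates, and $K=\RR(\theta)$ is the field of rational functions in them. Degrees and divisibility refer to the ring $K[x]$ of polynomials in the input variables, and linear combinations have coefficients in $K$. For a weight $w$, the derivative $\partial_w=\partial/\partial w$ acts on $K[x]$ coefficient by coefficient. We call $f$ \emph{free of $w$} if $\partial_wf=0$.

\section{Setup}

Fix positive integers $\bm d=(d_0,\ldots,d_h)$, the \emph{widths}, and $\bm r=(r_1,\ldots,r_{h-1})$, the \emph{activation degrees}. The weights are the entries $w_{ijk}$ of matrices $W_i$ of size $d_i\times d_{i-1}$, so there are $d_\theta=\sum_{i=1}^h d_id_{i-1}$ of them. Put $p_{0k}=x_k$ and $r_0=1$, and define the \emph{neurons}
\begin{equation}\label{eq:neurons}
p_{ij}=\sum_{k=1}^{d_{i-1}} w_{ijk}\,p_{i-1,k}^{\,r_{i-1}}\ \in K[x]
\qquad (1\le i\le h,\ \ 1\le j\le d_i).
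\end{equation}
These are homogeneous in $x$. They are nonzero, as one sees by setting all weights and variables to~$1$. The neurons with $1\le i<h$ are \emph{hidden}. The \emph{outputs} $p_{h1},\ldots,p_{hd_h}$ have degree $R=r_1\cdots r_{h-1}$. The \emph{functional variety} $\V$ is the Zariski closure of the set of output tuples obtained from real values of the weights.

\subsection{Dimension and derivations}

The coordinate ring of $\V$ is the subalgebra of $\RR[\theta]$ generated by the coefficients of the outputs, so $\dim\V$ is the transcendence degree of these coefficients. The classical Jacobian criterion states that elements of $K$ are algebraically independent over $\RR$ if and only if their gradients are linearly independent over $K$~\cite[Section~16.5]{Eisenbud}. Thus $\dim\V$ is the rank over $K$ of the Jacobian matrix of the coefficients.

We identify a vector $(a_w)\in K^{d_\theta}$ with the derivation $\delta=\sum_w a_w\partial_w$ of $K[x]$. Note that $\delta w=a_w$ and $\delta x_k=0$. The kernel of the Jacobian is then
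\[
N=\{\delta:\ \delta p_{h1}=\cdots=\delta p_{hd_h}=0\},
\]
and therefore
\begin{equation}\label{eq:dim}
\dim\V=d_\theta-\dim_K N.
\end{equation}

\subsection{Examples}

\begin{example}
Take $\bm d=(2,2,1)$, with output $a\ell_1^r+b\ell_2^r$ for linear forms $\ell_1,\ell_2$. The derivation with $\delta\ell_1=\ell_1$, $\delta a=-ra$ and $\delta\ell_2=\delta b=0$ lies in $N$ for every $r$. It rescales the first neuron.
\end{example}

\begin{example}
In the same network with $r=2$, the derivation with $\delta\ell_1=b\ell_2$, $\delta\ell_2=-a\ell_1$ and $\delta a=\delta b=0$ also lies in $N$. The two summands vary by $2ab\,\ell_1\ell_2$ and $-2ab\,\ell_1\ell_2$. This is the kind of cancellation that we must exclude in high degree.
\end{example}

\section{Dimension in high degree}

We first record the elements of $N$ that are always present. They are the infinitesimal form of the scaling symmetry in~\cite{KTB}.

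\begin{restatable}[Rescalings]{lemma}{lemRescale}\label{lem:rescale}
Choose $c_{ij}\in K$ for each hidden neuron, put $c_{0k}=c_{hj}=0$, and define $\delta_c$ by
\[
\delta_c\,w_{ijk}=(c_{ij}-r_{i-1}c_{i-1,k})\,w_{ijk}.
\]
These derivations form a subspace of $N$ of dimension $d_1+\cdots+d_{h-1}$.
\end{restatable}

The next lemma is our only tool against cancellation. It holds for any number of variables $x$, and it makes no assumption on degrees or common factors.

\begin{restatable}[Counting derivatives]{lemma}{lemCount}\label{lem:count}
Let $f_1,\ldots,f_n\in K[x]$ be free of a weight $\lambda$, and suppose that $p\in K[x]$ does not divide $\partial_\lambda p$. Then no nonzero $K$-linear combination of $f_1,\ldots,f_n$ is divisible by $p^n$.
\end{restatable}

In high degree, Lemma~\ref{lem:count} shows that a derivation which multiplies one neuron by a scalar also multiplies each neuron of the previous layer by a scalar. Starting at the outputs, we find that $N$ contains only rescalings.

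\begin{restatable}[Dimension formula]{theorem}{thmMain}\label{thm:main}
Let $e(\bm d)=d_h+\sum_{i=1}^h(d_{i-1}-1)d_i$.
\begin{enumerate}
\item[(a)] For all $\bm d$ and $\bm r$,
\[
\dim\V\le\min\left(e(\bm d),\ d_h\binom{d_0+R-1}{R}\right).
\]
\item[(b)] Suppose that $d_i\ge2$ and $r_i\ge d_\theta$ for $i=1,\ldots,h-1$. Then equality holds in (a). If moreover $d_0\ge2$, then $\dim\V=e(\bm d)$.
\end{enumerate}
\end{restatable}

\begin{remark}
This contains all three assertions of~\cite[Theorem~14]{KTB}. Equal degrees $r_i=r$ give the upper bound and the equality that was conditional there, for all $r\ge d_\theta$. The third assertion is that $\dim\V=e(\bm d)$ for infinitely many $\bm r$. It tacitly assumes $d_0\ge2$, since for $d_0=1$ the ambient space has dimension only $d_h$.
\end{remark}

\section{Further results}

The theorem of~\cite{KTB} asks only that a threshold exist, and $d_\theta$ is larger than the threshold of~\cite{UBDC,MM}. One more paragraph recovers theirs. For this we borrow the binomial specialization of~\cite{MM} and then apply Lemma~\ref{lem:count} again.

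\begin{restatable}[Linear threshold]{proposition}{propLinear}\label{prop:linear}
If $d_0,\ldots,d_{h-1}\ge2$ and $r_i\ge2d_i-1$ for $i=1,\ldots,h-1$, then $\dim\V=e(\bm d)$.
\end{restatable}

The proof of Theorem~\ref{thm:main} makes little use of layers. Consider a finite directed acyclic graph with no parallel edges and no isolated vertices, and give each edge $u\to v$ its own weight $w_{uv}$. Label the sources by distinct elements $y_u\in\{1,x_1,\ldots,x_{d_0}\}$; the label $1$ provides biases. The sinks are the outputs, and the remaining vertices are hidden. For each vertex $v$ that is not a source, put
\[
p_v=\sum_{u\to v}w_{uv}\,y_u,\qquad\text{where } y_u=p_u^{\,r_u}\text{ if $u$ is hidden}.
\]
The functional variety is defined as before, inside a space of tuples of polynomials of bounded degree.

\begin{restatable}[Arbitrary connectivity]{theorem}{thmGraph}\label{thm:graph}
Suppose the graph has $E$ edges and $H$ hidden vertices. If every hidden vertex $u$ has at least two incoming edges and satisfies $r_u\ge E$, then the functional variety has dimension $E-H$.
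\end{restatable}

More general connectivity was proposed as a research direction in~\cite{KTB}. Fully connected networks with biases are treated in~\cite{UBDC}. Residual networks are treated in~\cite{DMK}; their skip connections have fixed weights, so Theorem~\ref{thm:graph} does not cover them.

\section{Conclusion}

The dimension formula comes from comparing two numbers. The variation of the summand $wp^r$ vanishes to order at least $r-1$ along a hypersurface that moves with the incoming weights of $p$. The variations of the other summands lie in a space that does not move and has dimension less than $d_\theta$. This comparison determines the kernel of the Jacobian at generic weights, which is all that the dimension requires. It does not describe the fibers exactly or locate the critical points. For those finer questions we refer to~\cite{FRWY,MM,KMSSW}.

\appendix
\section{Proofs}\label{app:proofs}

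\lemRescale*
\begin{proof}
Induction on $i$ in~\eqref{eq:neurons} gives $\delta_c\,p_{ij}=c_{ij}p_{ij}$. Hence $\delta_c\in N$. Since the neurons are nonzero, the linear map $c\mapsto\delta_c$ is injective.
\end{proof}

\lemCount*
\begin{proof}
Write $\partial=\partial_\lambda$. Some irreducible factor $\pi$ of $p$ does not divide $\partial\pi$, for otherwise the product rule would give $p\mid\partial p$. If $m\ge1$ and $\pi\nmid q$, then
\[
\partial(\pi^mq)=\pi^{m-1}(m\,q\,\partial\pi+\pi\,\partial q),
\]
and $\pi$ does not divide the bracket. So $\partial$ lowers a positive multiplicity of $\pi$ by exactly one.

Suppose $f=\sum_i a_if_i$ is nonzero and divisible by $p^n$. Then $f,\partial f,\ldots,\partial^nf$ contain $\pi$ with $n+1$ different multiplicities, so they are linearly independent. But each $\partial^tf=\sum_i(\partial^ta_i)f_i$ lies in the span of $f_1,\ldots,f_n$, a contradiction.
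\end{proof}

\thmMain*
\begin{proof}
Since $e(\bm d)=d_\theta-(d_1+\cdots+d_{h-1})$, the first bound in (a) follows from~\eqref{eq:dim} and Lemma~\ref{lem:rescale}. The second bound is the dimension of the ambient space. If $d_0=1$, varying $W_h$ alone fills that space, so equality holds. It remains to show, for $d_0\ge2$ and under the hypotheses of (b), that every $\delta\in N$ is some $\delta_c$.

Suppose that $\delta p_{ij}=c\,p_{ij}$ for some neuron with $i\ge2$ and some $c\in K$. Single out any term of~\eqref{eq:neurons}:
\[
p_{ij}=g+wp^r,\qquad w=w_{ijk},\quad p=p_{i-1,k},\quad r=r_{i-1}.
\]
Let $\lambda=w_{i-1,k,1}$ be the first incoming weight of $p$. Neither $w$ nor $\lambda$ occurs in $g$.

The forms $p$ and $\partial_\lambda p=p_{i-2,1}^{\,r_{i-2}}$ have the same degree $D$. They become $x_2^D$ and $x_1^D$ when $W_1,\ldots,W_{i-2}$ have ones on the diagonal and zeros elsewhere, and row $k$ of $W_{i-1}$ is $(0,1,0,\ldots,0)$. (Here we use that the widths are at least two.) So a $2\times2$ minor of their coefficients is nonzero in $K$, and $p\nmid\partial_\lambda p$.

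Now rearrange $\delta p_{ij}=c\,p_{ij}$ as
\begin{equation}\label{eq:split}
cg-\delta g=p^{r-1}q,\qquad q=(\delta w-cw)\,p+rw\,\delta p.
\end{equation}
The left side is a linear combination of $g$ and of the $\partial_ug$ for the weights $u\ne w,\lambda$. These are $d_\theta-1\le r-1$ polynomials, all free of $\lambda$. By Lemma~\ref{lem:count}, $q=0$. In other words, there is $c'\in K$ with
\begin{equation}\label{eq:descend}
\delta p=c'p\qquad\text{and}\qquad \delta w=(c-rc')\,w.
\end{equation}

The outputs satisfy $\delta p_{hj}=0$. Descending through the layers, \eqref{eq:descend} shows that $c_{ij}:=\delta p_{ij}/p_{ij}$ lies in $K$ for every neuron, and that $\delta$ agrees with $\delta_c$ on the entries of $W_h,\ldots,W_2$. Comparing coefficients in $\delta p_{1j}=c_{1j}p_{1j}$ gives the same for $W_1$. Hence $\delta=\delta_c$.
\end{proof}

\propLinear*
\begin{proof}
The bound $r\ge d_\theta$ was used only to obtain $q=0$ in~\eqref{eq:split}. Let $m=d_{i-1}$, and write $p_k,q_k,\lambda_k$ for the $p,q,\lambda$ belonging to the $k$-th term. The $q_k$ are forms of degree $D$, and
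\[
\sum_{k=1}^m p_k^{r-1}q_k=\delta p_{ij}-c\,p_{ij}=0.
\]
So it suffices to show, for $r\ge2m-1$, that $(q_k)\mapsto\sum_kp_k^{r-1}q_k$ is injective on $m$-tuples of forms of degree $D$. The matrix of this map has entries in $\RR[\theta]$, so we may check injectivity after substituting numbers for some weights. Choose $W_1,\ldots,W_{i-2}$ as before, and let row $k$ of $W_{i-1}$ be $(\lambda_k,1,0,\ldots,0)$. Dehomogenize by $x_1=1$ and put $s=x_2^D$. Then $p_k=s+\lambda_k$.

The monomials whose $x_2$-exponent is less than $D$ form a basis of $K[x_2,\ldots,x_{d_0}]$ over $K[s]$. In this basis a relation splits into relations
\[
\sum_{k=1}^m(s+\lambda_k)^{r-1}(a_k+b_ks)=0,\qquad a_k,b_k\in K.
\]
The $k$-th term is thus a combination of the $2m-2\le r-1$ polynomials $(s+\lambda_l)^{r-1}$ and $s(s+\lambda_l)^{r-1}$ with $l\ne k$, which are free of $\lambda_k$. It vanishes by Lemma~\ref{lem:count}, applied in $K[s]$. Hence all $q_k$ are zero.
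\end{proof}

\thmGraph*
\begin{proof}
Formula~\eqref{eq:dim} holds with $d_\theta=E$. As in Lemma~\ref{lem:rescale}, the derivations $\delta_c\,w_{uv}=(c_v-r_uc_u)w_{uv}$ form an $H$-dimensional subspace of $N$; here $c$ is zero at sources and sinks, and $r_u=1$ at sources. Order the vertices so that the sources come first and all edges point forward.

We claim that each hidden vertex $u$ has an incoming weight $\lambda$ with $p_u\nmid\partial_\lambda p_u$. Let $u$ be the first counterexample. For each edge $t\to u$, the polynomial $y_t=\partial_{w_{tu}}p_u$ is nonzero, is divisible by $p_u$, and has degree at most $\deg p_u$. So it is proportional to $p_u$. Two such edges give vertices $t'<t$ with $y_t=a\,y_{t'}$ for some nonzero $a\in K$. Labels of distinct sources are not proportional, so $t$ is hidden. For every incoming weight $\lambda$ of $t$, the polynomial $y_{t'}$ is free of $\lambda$, whence $r_t\,\partial_\lambda p_t/p_t=\partial_\lambda a/a\in K$. Thus $t$ is an earlier counterexample, and the claim follows.

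Now let $\delta\in N$, and suppose $\delta p_v=c_vp_v$ with $c_v\in K$. Let $u$ be the last vertex with an edge to $v$. If $u$ is hidden, write $p_v=g+w_{uv}p_u^{r_u}$. Neither $w_{uv}$ nor any incoming weight of $u$ occurs in $g$. By the claim and Lemma~\ref{lem:count}, both sides of~\eqref{eq:split} vanish. This gives $c_u\in K$ with
\[
\delta p_u=c_up_u,\qquad \delta w_{uv}=(c_v-r_uc_u)w_{uv},\qquad \delta g=c_vg.
\]
Repeat with $g$ in place of $p_v$ until only terms coming from sources remain. For those, comparing coefficients gives $\delta w_{uv}=c_vw_{uv}$. The sinks satisfy $\delta p_v=0$, and every hidden vertex has an outgoing edge. So treating the vertices $v$ from last to first shows that $\delta=\delta_c$.
\end{proof}

\end{document}
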